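# Laplacian Estimation with Too Few Edges: Half a Bit for Trees and Optimality of Backward Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much Stein's loss is unavoidable when a Laplacian constrained precision matrix is fitted with fewer edges than the true graph has. For trees we find the exact answer. Every graph on $p$ nodes is within loss $\log 2-\log(p)/(p-1)$ of a tree, which is less than half a bit of Kullback–Leibler divergence per node, and only the uniformly weighted complete graph attains the bound. We extend this, again with the exact constant, to totally positive Gaussians and Bayesian networks with $k$ parents per node. For a large average degree $d$, the worst case loss is $(1+o(1))/(2d)$, with or without symmetrization, and backward elimination of edges attains it. The upper bounds make no assumption on the topology or the weights.

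## 1 Introduction

Graphs learned from data are often needed in sparse form, so that they can be inspected, stored and used in fast algorithms. The graph that generated the data need not be sparse.

Let $S$ be the sample covariance matrix of $n$ signals on $p$ nodes. Let $\mathcal L_p(\mathcal E)$ be the set of combinatorial graph Laplacian (CGL) matrices of connected graphs with edges in $\mathcal E$. The CGL estimator (CGLE) of Egilmez et al. (2017) is

$$\widehat L(\mathcal E)=\operatorname*{argmin}_{M\in\mathcal L_p(\mathcal E)} f_S(M),\qquad f_S(M)=\operatorname{tr}(MS)-\log{\det}^\dagger M, \tag{1}$$

where $\det^\dagger$ is the pseudo-determinant. Pavez (2022) proved that its symmetrized Stein loss is $O(\sqrt{\log(p)/n})$ for every true graph, and $O(\log(p)/n)$ for a tree with known edges. Both results require $\mathcal E$ to contain all true edges.

We ask what happens when $\mathcal E$ may be chosen freely but is limited to $m$ edges. Write $d=2m/(p-1)$, which is essentially the average degree and equals $2$ for trees. Our contributions are the following.

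- We determine the worst case loss of the best tree for every $p$, and the extremal graph (Theorem 1).
- We solve the corresponding problem for generalized Laplacians and Bayesian networks of in-degree $k$, for every $p$ and $k$ (Theorem 2).
- We prove that repeatedly deleting the least useful edge and refitting (1) loses at most $(1+O(d^{-1/3}))/(2d)$ (Theorem 3). No method improves the leading constant (Theorem 4).

Estimation from samples adds $O(\sqrt{\log(p)/n})$ to the Stein loss of both the tree and the pruned graph (Corollary 1).

The tree bound comes from eliminating nodes in an order dictated by effective resistances. The bound for larger budgets rests on a property of all weighted graphs: about half of the leverage-weighted squared norm of the whitened edge matrices lies in a subspace of dimension $O(p)$. When an edge is deleted, the other edges can make up for that half.

Section 2 discusses earlier work and Section 3 fixes notation. Sections 4 and 5 treat trees and larger budgets. Section 6 gives examples and Section 7 concludes.

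**Table 1.** Worst case Stein loss under an edge budget. The second row gives leading terms as $d\to\infty$ with $d=o(p/\log p)$.

| Budget | Spectral sparsification | Determinant rounding | This paper (optimal) |
|---|---|---|---|
| Tree | not covered | $1$ | $\log 2-\frac{\log p}{p-1}$ |
| Average degree $d$ | $4/d$ | $1/d$ | $1/(2d)$ |

## 2 Related work

**Sparse Laplacian estimators.** An $\ell_1$ penalty does not make (1) sparse (Ying et al., 2020). The closest work to ours is that of Echave-Sustaeta Rodríguez et al. (2026a,b), who apply the sparsifier of Batson et al. (2012) to the unpenalized estimate and then refit. They bound the increase of $f_S$ by $(p-1)\varepsilon^2/(2(1-\varepsilon))$, where $\varepsilon$ is the spectral error and $\varepsilon^2\sim 8/d$. Theorem 3 improves this by a factor of eight. Even the Ramanujan value $\varepsilon^2\sim4/d$, which is a lower limit (Srivastava and Trevisan, 2018), would leave a factor of four in that bound.

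**Determinant rounding.** One can also sample $m$ edges independently according to their leverage scores, as in D-optimal design (Nikolov, 2015; Singh and Xie, 2020). By the Cauchy–Binet formula, the expected relative determinant is $\prod_{j=0}^{p-2}(1-j/m)$. This gives the corresponding column of Table 1. It uses no graph structure and does not control the symmetrized loss.

**Trees and Bayesian networks.** Chow and Liu (1968) identified the best tree approximation of a distribution, and Lauritzen et al. (2019) related it to totally positive estimation. Conditioning on $k$ predecessors is the approximation of Vecchia (1988), for which Schäfer et al. (2021) give bounds in the case of elliptic Green's functions. Kelner et al. (2020) bound the variance left after conditioning on one neighbor, with a factor that depends on the degree. Our bounds depend on neither geometry nor degree.

**Borrowed ideas.** Backward elimination is classical in covariance selection (Wermuth, 1976). Pricing a deletion through the inverse Hessian comes from Hassibi and Stork (1993). Chu et al. (2018) exploit the preservation of node degrees in sparsification, and Proposition 1 below is in the same spirit. We also use graph cores (Seidman, 1983) and volume sampling (Deshpande et al., 2006). Our one-sided lower bound is a short consequence of an inequality of Csikvári and Szegedy (2023).

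## 3 Preliminaries

Let $p\ge2$ and $q=p-1$. For a pair $e=(i,j)$, let $g_e\in\mathbb R^p$ have entry $1$ at $i$, $-1$ at $j$ and $0$ elsewhere. A CGL is a matrix $L=\sum_e w_eg_eg_e^\top$ with $w_e\geq0$. Its edge set is $\mathcal E(L)=\{e:w_e>0\}$ and its weighted degrees are $d_i=\sum_jw_{ij}$. All CGLs below are connected, so they are positive definite operators on $\mathcal H=\mathbf 1^\perp$.

The effective resistance of a pair is $r_e=g_e^\top L^\dagger g_e$. The whitened edge matrices

$$X_e=w_e(L^\dagger)^{1/2}g_eg_e^\top(L^\dagger)^{1/2},\qquad e\in\mathcal E(L),$$

are linearly independent rank one operators on $\mathcal H$. With $\tau_e=w_er_e$, they satisfy

$$\sum_eX_e=I,\qquad \|X_e\|_F=\operatorname{tr}X_e=\tau_e,\qquad \sum_e\tau_e=q. \tag{2}$$

The last identity is Foster's theorem.

By the matrix tree theorem, the weighted number of spanning trees $\Omega(L)$ equals $\det^\dagger(L)/p$, and also equals every principal minor of order $q$. The Schur complement $L^{(i)}$ that eliminates node $i$ is a connected CGL with the same resistances among the remaining nodes (Dörfler and Bullo, 2013). Comparing minors gives $\Omega(L)=d_i\,\Omega(L^{(i)})$.

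Stein's loss and its symmetrization are

$$\ell^s(M,L)=\frac{f_{L^\dagger}(M)-f_{L^\dagger}(L)}{q},\qquad \ell^{ss}(M,L)=\frac{\operatorname{tr}(ML^\dagger)+\operatorname{tr}(LM^\dagger)-2q}{2q}.$$

Thus $q\,\ell^s(M,L)=2\,\mathrm{KL}\big(N(0,L^\dagger)\,\|\,N(0,M^\dagger)\big)$.

We assume that $h_e=g_e^\top Sg_e$ is positive for all pairs. Then (1) has a solution $M$ for every connected $\mathcal E$, and the resistances of $M$ equal $h_e$ on $\mathcal E(M)$ (Pavez, 2022). Consequently

$$\operatorname{tr}(MS)=q,\qquad f_S(M')-f_S(M)=q\,\ell^s(M',M)\quad\text{if }\mathcal E(M')\subset\mathcal E(M). \tag{3}$$

## 4 Trees

We allow any weighted tree on the $p$ nodes.

**Theorem 1.** *For every CGL $L$,*

$$\min_{M\text{ a tree}}\ell^s(M,L)\le\log2-\frac{\log p}{p-1}.$$

*The minimum is attained by a minimum spanning tree for the lengths $r_e$, with weights $1/r_e$. Equality holds if and only if $L$ is a complete graph with equal weights.*

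Equivalently, the divergence to the best tree is at most $(p-1-\log_2p)/2$ bits. For general Gaussians it is unbounded already when $p=3$, as one sees by letting all correlations tend to $-1/2$.

The sign pattern is what matters. A generalized graph Laplacian (GGL) is a positive definite matrix with nonpositive off-diagonal entries. These are the precision matrices of totally positive Gaussians.

**Theorem 2.** *Let $\Theta$ be a $p\times p$ GGL, let $P=N(0,\Theta^{-1})$, and let $1\le k\le p-1$. There is a Gaussian Bayesian network $Q$ with at most $k$ parents per node such that*

$$2\,\mathrm{KL}(P\|Q)\le(p-k-1)\log\Big(1+\frac1k\Big)-\log\frac p{k+1}.$$

*For each $p$ and $k$, the right side cannot be decreased.*

For $k=1$, the Chow–Liu tree of every totally positive Gaussian therefore obeys the same half bit bound. Theorem 2 is proved in Appendix A.

### 4.1 Proof of Theorem 1

If $M$ is a tree $\mathcal T$ with weights $a_e$, the matrix tree theorem gives

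$$q\,\ell^s(M,L)=\log\Omega(L)+\sum_{e\in\mathcal T}(a_er_e-1-\log a_e).$$

This is minimized at $a_e=1/r_e$. The best tree is thus a minimum spanning tree for $r$, and its loss is $q^{-1}\log\Psi(L)$, where

$$\Psi(L)=\Omega(L)\min_{\mathcal T}\prod_{e\in\mathcal T}r_e .$$

**Part 1: the inequality.** We show $\Psi(L)\le2^{p-1}/p$ by induction. For $p=2$ both sides equal $1$. For $p\ge3$, attach node $i$ by an edge $(i,j)$ to the best tree of $L^{(i)}$. This gives

$$\Psi(L)\le d_ir_{ij}\,\Psi(L^{(i)})\le d_ir_{ij}\,\frac{2^{p-2}}{p-1}. \tag{4}$$

Choose $i$ uniformly, and then $j$ with probability $w_{ij}/d_i$. By (2), the mean of $d_ir_{ij}$ is $2(p-1)/p$. Averaging (4) proves the claim.

**Part 2: equality.** The complete graph with unit weights has $\Omega=p^{p-2}$ and $r_e=2/p$, so it attains the bound. So do its multiples.

Conversely, suppose that equality holds and $p\ge3$. Then both inequalities in (4) are equalities for every $i$ and every neighbor $j$. Hence $d_ir_{ij}=2(p-1)/p$, and by induction all resistances within each $L^{(i)}$ are equal.

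If $p\ge4$, any two pairs sharing a node avoid some $i$, so all resistances of $L$ are equal. If $p=3$, the identity $d_ir_{ij}=4/3$ rules out leaves. The graph is then a triangle, and the same identity makes its resistances equal. Since resistances determine $L$, the proof is complete. ∎

## 5 Larger edge budgets

*Backward elimination* starts from the solution $\widehat L$ of (1) with all pairs allowed. While the current matrix $M$ has more than $m$ edges, it computes $\widehat L(\mathcal E(M)\setminus\{e\})$ for each edge $e$ that is not a bridge, and moves to the one with the smallest objective. It uses at most $p^4$ convex fits, and one run produces nested graphs for all budgets.

**Theorem 3.** *There are absolute constants $d_0$ and $C$ such that the following hold whenever $d=2m/q\ge d_0$.*

*(a) For every $S$, the output $M$ of backward elimination satisfies*

$$\frac{f_S(M)-f_S(\widehat L)}{q}\le\frac{1+Cd^{-1/3}}{2d}.$$

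*If $S=L^\dagger$ for a CGL $L$, the left side equals $\ell^s(M,L)$.*

*(b) For every CGL $L$, backward elimination with objective $\ell^{ss}(\cdot,L)$ returns a matrix $M$ with $\ell^{ss}(M,L)\le(1+Cd^{-1/3})/(2d)$.*

For the converse, define

$$\kappa(d)=\tfrac12\big[d\log d-2(d-1)\log(d-1)+(d-2)\log(d-2)\big].$$

We have $\kappa(d)=\frac12\int_{-1}^1\frac{1-|u|}{d-1+u}\,du\ge\frac1{2(d-1)}$ by Jensen's inequality.

**Theorem 4.** *Let $L$ be a complete graph with equal weights, and let $d>2$. Every CGL $M$ with at most $m$ edges satisfies*

$$\ell^s(M,L)\ge\kappa(d)-\frac{\log p}{q},\qquad \ell^{ss}(M,L)\ge\frac{1-5/\sqrt d}{2d}-\frac4q .$$

Hence, as $d\to\infty$ with $d=o(p/\log p)$, both losses satisfy

$$\sup_L\ \inf_{|\mathcal E(M)|\le m}\ \ell(M,L)=\frac{1+o(1)}{2d}.$$

The one-sided upper bounds can be attained from data.

**Corollary 1.** *Let $S$ be the sample covariance of $n\ge c\log p$ independent draws from $N(0,(L^\star)^\dagger)$, where $L^\star$ is any CGL. Let $M_{\rm tree}$ be the minimum spanning tree for $h$, with weights $1/h_e$. Let $M_d$ be the output of backward elimination. With probability at least $1-2/p^2$, for all budgets with $d\ge d_0$,*

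$$\ell^s(M_{\rm tree},L^\star)\le\log2-\frac{\log p}q+C'\sqrt{\frac{\log p}n},$$

$$\ell^s(M_d,L^\star)\le\frac{1+Cd^{-1/3}}{2d}+C'\sqrt{\frac{\log p}n}.$$

*Here $c$ and $C'$ are absolute constants.*

### 5.1 Proof of Theorem 3

The graph structure enters through the following statement. Distances are in the Frobenius norm.

**Proposition 1.** *For every CGL and every integer $t\ge1$, there is a subspace $\mathcal W$ of operators on $\mathcal H$ with $\dim\mathcal W\le tp$ and*

$$\sum_e\operatorname{dist}(X_e,\mathcal W)\le c_t:=\frac q{\sqrt2}\Big(1+\frac4{\sqrt t}\Big).$$

For $\mathcal W=\{0\}$ the sum is $q$. We first deduce the theorem and then prove the proposition. The first step is to find an edge that is cheap to remove.

**Lemma 1.** *Consider a CGL with $j>tp$ edges, and a symmetric operator $B\succeq I$ on $\mathcal H$. There are numbers $\eta_e\in[-1,1]$, one of which equals $-1$, such that $Z=\sum_e\eta_eX_e$ satisfies*

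$$\|Z\|_F\le\|ZB\|_F\le\delta:=\frac{c_t+\sqrt q\,\|B-I\|_F}{j-tp}.$$

*Proof.* The operators $Y_e=X_eB$ form a basis of a space $\mathcal V$ of dimension $j$. Let $Y_e^*\in\mathcal V$ be the dual basis for the Frobenius inner product. The orthogonal projector onto $\mathcal V$ is $\Pi_{\mathcal V}(\cdot)=\sum_e\langle Y_e^*,\cdot\rangle Y_e$. If $\Pi$ is the orthogonal projector onto $\mathcal W^\perp$, then

$$j-tp\le\operatorname{tr}(\Pi\,\Pi_{\mathcal V})=\sum_e\langle Y_e^*,\Pi Y_e\rangle\le\max_e\|Y_e^*\|_F\sum_e\|\Pi Y_e\|_F .$$

We have $\|\Pi Y_e\|_F\le\operatorname{dist}(X_e,\mathcal W)+\|X_e(B-I)\|_F$ and $\|X_e(B-I)\|_F^2=\tau_e\operatorname{tr}(X_e(B-I)^2)$. By Proposition 1, (2) and Cauchy–Schwarz,

$$\sum_e\|\Pi Y_e\|_F\le c_t+\sqrt q\,\|B-I\|_F.$$

So some edge $a$ has $\|Y_a^*\|_F\ge1/\delta$.

Expand $Y_a^*=\sum_e\beta_eY_e$. Taking the inner product with $Y_a^*$ gives $\beta_a=\|Y_a^*\|_F^2$. Let $b$ maximize $|\beta_b|$, and put $\eta_e=-\beta_e/\beta_b$. Then $|\eta_e|\le1$, $\eta_b=-1$, and

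$$\|ZB\|_F=\|Y_a^*\|_F/|\beta_b|\le1/\|Y_a^*\|_F\le\delta .$$

Finally, $\|Z\|_F\le\|ZB\|_F$ because $B^2\succeq I$. ∎

Apply the lemma to the current iterate $M$, and let $M'$ have weights $(1+\eta_e)w_e$. These weights are nonnegative and one of them vanishes. On $\mathcal H$ we have $M'=M^{1/2}(I+Z)M^{1/2}$, so $M'$ is connected when $\delta<1$. The next iterate is then at least as good as $M'$.

Fix $t=\lceil d^{2/3}\rceil$. Since $p\le2q$,

$$\frac{tp}m=O(d^{-1/3}),\qquad c_t^2=\big(1+O(d^{-1/3})\big)\frac{q^2}2,\qquad \sum_{j>m}\frac1{(j-tp)^2}\le\frac1{m-tp}. \tag{5}$$

**Part (a).** Take $B=I$. If $M$ has $j>m$ edges, then $\delta=c_t/(j-tp)=O(1/d)$. By (3),

$$f_S(M')-f_S(M)=\operatorname{tr}\big(Z-\log(I+Z)\big)\le\frac{\delta^2}{2(1-\delta)}. \tag{6}$$

Each edge count $j$ occurs at most once during the run. By (5), the total increase of $f_S$ is at most

$$\big(1+O(d^{-1/3})\big)\frac{q^2}{4m}=\big(1+O(d^{-1/3})\big)\frac q{2d}.$$

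**Part (b).** Put $F(M)=2q\,\ell^{ss}(M,L)$. This function is convex and tends to infinity when $M$ becomes unbounded or singular on $\mathcal H$, so all the required minimizers exist. The run starts at $L$, where $F=0$.

For the current iterate, let $T=M^{-1/2}LM^{-1/2}$ on $\mathcal H$. Then

$$F(M')=\operatorname{tr}\big((I+Z)T^{-1}\big)+\operatorname{tr}\big(T(I+Z)^{-1}\big)-2q .$$

Since $M$ minimizes $F$ on its own edge set, the derivative $\operatorname{tr}(Z(T^{-1}-T))$ vanishes. Therefore

$$F(M')-F(M)=\operatorname{tr}\big(TZ^2(I+Z)^{-1}\big).$$

Obtain $B$ from $T$ by replacing each eigenvalue $\lambda$ with $\max(1,\sqrt\lambda)$. Then $B\succeq I$, $B^2\succeq T$, and

$$\|B-I\|_F^2\le\sum_\lambda(\lambda^{1/2}-\lambda^{-1/2})^2=F(M).$$

As long as $F(M)\le2q/d$, Lemma 1 gives

$$F(M')-F(M)\le\frac{\delta^2}{1-\delta},\qquad \delta\le\frac{c_t+q\sqrt{2/d}}{j-tp}=O(1/d).$$

By (5), these bounds sum over all $j>m$ to at most $(1+O(d^{-1/3}))q/d$. This is below $2q/d$ when $d_0$ is large. By induction, the condition $F(M)\le2q/d$ holds throughout the run, and (b) follows. ∎

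**Remark 1.** By (6), every fitted graph of large average degree $d$ has an edge whose removal raises the deviance $nf_S$ by at most $(1+o(1))n/d^2$. So, whatever the data, a minimizer of $nf_S(M)+\lambda|\mathcal E(M)|$ has average degree at most $(1+o(1))\sqrt{n/\lambda}$ as $n/\lambda\to\infty$. This covers AIC and BIC.

**Proof of Proposition 1.** We set aside $O(tp)$ edges. We then show that, on average, each remaining whitened edge vector is nearly a difference of two orthogonal vectors attached to its endpoints.

*Step 1: heavy edges.* Let $\theta_i$ be the largest $\theta$ such that $i$ lies in a subgraph where every node has at least $t$ neighbors and every edge has weight at least $\theta$. Put $\theta_i=0$ if there is no such subgraph. Call an edge *light* if $w_{ij}\le\min(\theta_i,\theta_j)$, and *heavy* otherwise.

In any subgraph of minimum degree at least $t$, an edge of smallest weight is light. So the heavy edges contain no such subgraph. Removing nodes of degree below $t$ one at a time shows that there are at most $(t-1)p$ heavy edges.

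If all $\theta_i$ vanish, every edge is heavy and we take $\mathcal W=\operatorname{span}\{X_e\}$. Assume from now on that some $\theta_i$ is positive.

*Step 2: a Green's function.* Let $K=\sqrt t\,\operatorname{diag}(\theta_1,\dots,\theta_p)$ and $G=(L+K)^{-1}$ on $\mathbb R^p$. The maximum principle gives $0\le G_{ij}\le G_{ii}$. From $GK\mathbf 1=\mathbf 1$ and $((L+K)G)_{ii}=1$ we get

$$\sum_j\theta_jG_{ij}=\frac1{\sqrt t},\qquad \sum_jw_{ij}(G_{ii}-G_{ij})=1-\sqrt t\,\theta_iG_{ii}. \tag{7}$$

The first identity gives

$$\sum_{(i,j)\text{ light}}w_{ij}G_{ij}\le\frac12\sum_{i,j}\theta_jG_{ij}=\frac p{2\sqrt t}\le\frac q{\sqrt t}. \tag{8}$$

If $\theta_i>0$, node $i$ has $t$ neighbors $j$ with $w_{ij}\ge\theta_i$ and $\theta_j\ge\theta_i$. For each of them,

$$\theta_iG_{ii}\le w_{ij}(G_{ii}-G_{ij})+\theta_jG_{ij}.$$

Summing and using (7) gives $(t+\sqrt t)\,\theta_iG_{ii}\le1+1/\sqrt t$, that is, $\theta_iG_{ii}\le1/t$. Hence $\operatorname{tr}(KG)\le p/\sqrt t$.

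Since $L+K\succeq L$, we have $g^\top Gg\le g^\top L^\dagger g$ for all $g\in\mathcal H$. In particular $\gamma_e:=g_e^\top Gg_e\le r_e$, and

$$\sum_ew_e(r_e-\gamma_e)=q-\operatorname{tr}(LG)=\operatorname{tr}(KG)-1\le\frac q{\sqrt t}. \tag{9}$$

*Step 3: the subspace.* Choose $R$ with $\|Rg\|^2=g^\top(L^\dagger-G)g$ for $g\in\mathcal H$. The formula

$$U(L^\dagger)^{1/2}g=(G^{1/2}g,\ Rg)$$

defines an isometry $U:\mathcal H\to\mathbb R^{2p}$. Let $a_i\in\mathbb R^{2p}$ be the $i$th column of $G^{1/2}$ followed by $p$ zeros. Let $\mathcal W$ be spanned by the $p$ operators $U^\top a_ia_i^\top U$ and the matrices $X_e$ of the heavy edges. Then $\dim\mathcal W\le tp$.

Fix a light edge $e=(i,j)$ and write

$$z=U(L^\dagger)^{1/2}g_e,\qquad u=G_{ij},\qquad \alpha=G_{ii}-u,\qquad \beta=G_{jj}-u .$$

Then $X_e=w_eU^\top zz^\top U$, $\|z\|^2=r_e$, $\langle z,a_i\rangle=\alpha$, $\langle z,a_j\rangle=-\beta$ and $\alpha+\beta=\gamma_e$. Compression by $U$ does not increase the Frobenius norm, so

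$$\begin{aligned}\frac{\operatorname{dist}(X_e,\mathcal W)^2}{w_e^2}&\le\|zz^\top-a_ia_i^\top-a_ja_j^\top\|_F^2\\&=r_e^2-\alpha^2-\beta^2+2u\gamma_e+4u^2 .\end{aligned}$$

Now $\alpha^2+\beta^2\ge\gamma_e^2/2\ge r_e^2/2-r_e(r_e-\gamma_e)$. If $u\le r_e/4$, the last two terms above sum to at most $3ur_e$. Multiplying by $w_e/r_e$ gives

$$\frac{\operatorname{dist}(X_e,\mathcal W)^2}{\tau_e}\le\frac{\tau_e}2+w_e(r_e-\gamma_e)+3w_eG_{ij}. \tag{10}$$

If $u>r_e/4$, then (10) still holds, because its left side is at most $\tau_e$ and its right side exceeds $\tau_e$.

Heavy edges are at distance zero from $\mathcal W$. Summing (10) over light edges, and using (2), (8) and (9), we obtain

$$\sum_e\frac{\operatorname{dist}(X_e,\mathcal W)^2}{\tau_e}\le\frac q2+\frac{4q}{\sqrt t}.$$

By Cauchy–Schwarz, $\sum_e\operatorname{dist}(X_e,\mathcal W)\le(q/\sqrt2)(1+8/\sqrt t)^{1/2}\le c_t$. ∎

### 5.2 Proof of Theorem 4

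By scaling, take $L=I-J/p$, where $J$ is the all ones matrix. Then $L$ is the identity on $\mathcal H$ and all its resistances equal $2$.

**Part 1: Stein's loss.** We use the following result of Csikvári and Szegedy (2023). For every graph with edge set $\mathcal E$ and every $x\in[0,1)$, there is a positive definite matrix $\Gamma$ with unit diagonal, entries $x$ on $\mathcal E$, and $\det\Gamma\ge(1-x^2)^{|\mathcal E|}$.

Take $\mathcal E=\mathcal E(M)$, and let $\Gamma_{\mathcal H}$ be the compression of $\Gamma$ to $\mathcal H$. With $v=\mathbf 1/\sqrt p$,

$$\det\Gamma_{\mathcal H}=(v^\top\Gamma^{-1}v)\det\Gamma\ge\frac{\det\Gamma}{v^\top\Gamma v}\ge\frac{(1-x^2)^m}p .$$

The operator $\Sigma=\Gamma_{\mathcal H}/(1-x)$ has $g_e^\top\Sigma g_e=2$ on $\mathcal E$, so $\operatorname{tr}(M\Sigma)=\operatorname{tr}(ML^\dagger)$. Applying $\lambda-1\ge\log\lambda$ to the eigenvalues of $M\Sigma$ gives

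$$q\,\ell^s(M,L)\ge\log\det\Sigma\ge m\log(1-x^2)-q\log(1-x)-\log p .$$

At $x=1/(d-1)$ the right side equals $q\kappa(d)-\log p$.

**Part 2: the symmetrized loss.** Write $M=D-W$, with degree matrix $D$ and weight matrix $W$. Let $A=M+J/p$ on $\mathbb R^p$, so that

$$F:=2q\,\ell^{ss}(M,L)=\|A^{1/2}-A^{-1/2}\|_F^2.$$

We may assume $F\le q/d$ and $d>25$, since otherwise there is nothing to prove. For symmetric $B$, expanding $\|A^{1/2}-A^{-1/2}+A^{1/2}B\|_F^2\ge0$ gives

$$F\ge-2\operatorname{tr}((A-I)B)-\operatorname{tr}(AB^2).$$

Take $B_{ij}=2w_{ij}/(d_i+d_j)$. This matrix is nonnegative, with zero diagonal and row sums at most $2$. So $\operatorname{tr}(WB^2)\ge0$, and the terms involving $J/p$ contribute at least $-8$. Thus

$$F+8\ge\sum_{(i,j)\in\mathcal E(M)}\frac{4w_{ij}^2}{d_i+d_j}\ge\frac1m\Bigg(\sum_{(i,j)\in\mathcal E(M)}\frac{2w_{ij}}{\sqrt{d_i+d_j}}\Bigg)^2. \tag{11}$$

For $a,b>0$ we have $2/\sqrt{a+b}\ge\sqrt2\,[1-(1-a^{-1/2})_+-(1-b^{-1/2})_+]$. Hence the last sum in (11) is at least

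$$\frac1{\sqrt2}\sum_i\Big[d_i-2\big(d_i-\sqrt{d_i}\big)_+\Big]\ge\frac1{\sqrt2}\Big(p-\sum_i|d_i-1|\Big).$$

The inequality $\lambda\le2+2(\lambda-1)^2/\lambda$ gives $\operatorname{tr}A\le2p+2F\le3p$. Since $A_{ii}=d_i+1/p$, Cauchy–Schwarz on the eigenvalues of $A$ gives

$$\sum_i|d_i-1|\le1+\operatorname{tr}|A-I|\le1+\sqrt{F\operatorname{tr}A}\le1+q\sqrt{6/d}.$$

Substituting in (11), we get $F+8\ge(q/d)(1-\sqrt{6/d})^2\ge(q/d)(1-5/\sqrt d)$. Division by $2q$ finishes the proof. ∎

### 5.3 Proof of Corollary 1

Let $\Delta=\max_e|1-h_e/r_e^\star|$, taken over all pairs. Each $nh_e/r_e^\star$ is a $\chi^2_n$ variable. A union bound, as in Lemma 2 of Pavez (2022), shows that $\Delta\le1/2$ and $\Delta=O(\sqrt{\log(p)/n})$ with probability at least $1-2/p^2$.

Write $\Sigma^\star=(L^\star)^\dagger$. Since edge weights are nonnegative, on this event

$$f_{\Sigma^\star}(M)\le f_S(M)+2q\Delta\quad\text{if }\operatorname{tr}(MS)=q,$$

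$$f_S(N)\le f_{\Sigma^\star}(N)+q\Delta\quad\text{if }\operatorname{tr}(N\Sigma^\star)=q .$$

For the first claim, take $M=M_{\rm tree}$ and let $N$ be the tree that Theorem 1 gives for $L^\star$. Then $f_S(M)\le f_S(N)$, because $M_{\rm tree}$ minimizes $f_S$ over trees. For the second, take $M=M_d$ and $N=L^\star$, and combine Theorem 3(a) with $f_S(\widehat L)\le f_S(L^\star)$. In both cases the extra loss is at most $3\Delta$. ∎

## 6 Examples

The four graph families in the experiments of Pavez (2022) span the range allowed by Theorem 1. The path and the star have tree loss zero. The complete graph is extremal, with loss tending to $\log2\approx0.693$.

In a large square grid, all resistances are at least $1/2$ and most edges have resistance close to $1/2$. The logarithm of the number of spanning trees is about $1.166\,p$ (see Lyons, 2005). The best tree therefore has limiting loss about $1.166-\log2\approx0.473$.

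For an integer $d\ge3$, the spanning tree count of McKay (1983) shows that suitably scaled connected $d$-regular graphs of growing girth approximate the complete graph with Stein loss tending to $\kappa(d)$. For example, $\kappa(3)\approx0.262$ and $\kappa(4)\approx0.170$.

## 7 Conclusion

An edge budget imposes a loss that is bounded independently of the dimension, the topology and the weights. The complete graph is exactly the worst case for trees, and it is the worst case to leading order for large average degree. In the latter regime, backward elimination with the CGLE attains the optimal constant.

We have not determined the exact worst case for fixed $d>2$. Since $\kappa(2)=\log2$ and $\kappa(d)\sim1/(2d)$, we conjecture that the worst case Stein loss tends to $\kappa(d)$ as $p\to\infty$ for every integer $d\ge3$.

## A Proof of Theorem 2

**Lemma 2.** *Let $x\sim N(0,\Theta^{-1})$, where $\Theta$ is an $s\times s$ GGL and $s\ge k+2$. There are an index $i$ and a set $Y$ of $k$ other indices such that*

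$$\Theta_{ii}\operatorname{Var}(x_i\mid x_Y)\le\frac{(k+1)(s-1)}{ks}.$$

*Proof.* By continuity, assume that all off-diagonal entries are negative. Rescale the variables so that $\Theta=I-N$, where $N$ has zero diagonal, and put $\Sigma=\Theta^{-1}$. Let $\mu\in(0,1)$ and $v>0$ be the Perron eigenvalue and eigenvector of $N$. For $j\ne i$ define

$$\pi_{ij}=\frac{N_{ij}v_j}{\mu v_i},\qquad y_{ij}=x_i-\frac{\mu v_i}{v_j}x_j,\qquad \sigma_i=\sum_{j\neq i}\pi_{ij}\operatorname{Var}(y_{ij}).$$

For each $i$, the $\pi_{ij}$ are positive and sum to one. Expanding the variances and using $\operatorname{tr}(N\Sigma)=\operatorname{tr}\Sigma-s$ gives

$$\sum_i\sigma_i=(1+\mu^2)\operatorname{tr}\Sigma-2\operatorname{tr}(N\Sigma)=2s-(1-\mu^2)\operatorname{tr}\Sigma .$$

The spectrum of $N$ lies in $[-\mu,\mu]$ and contains $\mu$. So $\operatorname{tr}\Sigma\ge\frac1{1-\mu}+\frac1{1+\mu}=\frac2{1-\mu^2}$, and we can fix $i$ with $\sigma_i\le2-2/s$.

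Let $b_j=\sqrt{\pi_{ij}}$, and let $H$ be the covariance matrix of $(b_jy_{ij})_{j\ne i}$. It is positive definite and has trace $\sigma_i$. The variable $\sum_j\pi_{ij}y_{ij}=(\Theta x)_i$ has covariance $1$ with each $y_{ij}$, so $Hb=b$. The other $s-2$ eigenvalues of $H$ therefore have mean at most $1/s$. Let $E_l$ be their $l$th elementary symmetric polynomial.

For a set $Y$ of $k$ indices other than $i$, let $\rho_Y$ be the smallest variance of an affine combination of $(y_{ij})_{j\in Y}$. Such a combination is $x_i$ minus a linear function of $x_Y$, so $\operatorname{Var}(x_i\mid x_Y)\le\rho_Y$. Also $1/\rho_Y=b_Y^\top H_Y^{-1}b_Y$, which gives

$$\frac{\det H_Y}{\rho_Y}=\det H_Y-\det(H-bb^\top)_Y .$$

The principal minors of order $k$ sum to $E_k+E_{k-1}$ for $H$, and to $E_k$ for $H-bb^\top$. Hence the average of $1/\rho_Y$, with weights $\det H_Y$, is $E_{k-1}/(E_k+E_{k-1})$. Some $Y$ thus satisfies

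$$\rho_Y\le1+\frac{E_k}{E_{k-1}}\le1+\frac{s-1-k}k\cdot\frac{E_1}{s-2}\le\frac{(k+1)(s-1)}{ks},$$

where the second step is Newton's inequality. ∎

For a given order and parent sets $Y_i$, the best network $Q$ uses the conditional laws of $P$, and

$$2\,\mathrm{KL}(P\|Q)=\sum_i\log\frac{\operatorname{Var}(x_i\mid x_{Y_i})}{\operatorname{Var}(x_i\mid\text{all predecessors of }i)}. \tag{12}$$

Place the index from Lemma 2 last, with parents $Y$. Its variance given all other variables is $1/\Theta_{ii}$. The precision matrix of the remaining variables is a Schur complement of $\Theta$ and is again a GGL, so we can repeat. The first $k+1$ variables keep all their predecessors. Then (12) is at most

$$\sum_{s=k+2}^p\log\frac{(k+1)(s-1)}{ks}=(p-k-1)\log\Big(1+\frac1k\Big)-\log\frac p{k+1}.$$

For sharpness, take unit variances and all correlations equal to $\rho\in(0,1)$. The precision matrix is a GGL. The variance of one variable given $l$ others is

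$$\frac{(1-\rho)(1+l\rho)}{1+(l-1)\rho},$$

which decreases in $l$. So in any order it is best to give the $s$th variable $\min(k,s-1)$ parents. For $s\ge k+2$, its term in (12) tends to $\log\frac{(k+1)(s-1)}{ks}$ as $\rho\to1$. ∎
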